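# STRICT SADDLE AVOIDANCE AND CAPTURE IN INEXACT DOUGLAS-RACHFORD SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Douglas-Rachford splitting for the sum of a $C^2$ function with Lipschitz gradient and a weakly convex function, when the subproblems are solved by a warm-started inner iteration stopped by a relative error test. We assume that the problem is semialgebraic, level-bounded and has the strict saddle property, that the stepsize obeys the usual bound, and that the inner iteration is a bi-Lipschitz contraction, smooth near the saddles. If small nonincreasing tolerances are multiplied by independent uniform factors in $[1/2,1]$, then from almost every initial state the method converges almost surely to a local minimizer. No damping is needed, and no noise is added to the iterates. Without the random factors the statement is false: with gradient descent as inner solver, the method can converge to a nondegenerate saddle from an open set, for arbitrarily small constant tolerances and for summable ones. For deterministic nonincreasing tolerances we find the sharp threshold. Sufficiently small tolerances avoid the saddles whose unstable determinant exceeds $2$, and every value in $(1,2)$ admits a counterexample.

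**Keywords.** Douglas-Rachford splitting, weak convexity, inexact proximal step, relative error, strict saddle

**Mathematics Subject Classification.** 65K05, 65K10, 90C26, 90C30

## 1. Introduction and Motivation

We are interested in the problem

$$\min_{x\in\mathbb R^d}\ \varphi(x)=f(x)+g(x),\tag{1}$$

where $f$ is smooth and $g$ is weakly convex, possibly nonsmooth and extended-valued. With stepsize $\gamma>0$ and relaxation parameter $\lambda\in(0,2)$, the Douglas-Rachford (DR) method is

$$x^k=\operatorname{prox}_{\gamma f}(z^k),\qquad y^k=\operatorname{prox}_{\gamma g}(2x^k-z^k),\qquad z^{k+1}=z^k+\lambda(y^k-x^k).\tag{2}$$

Its convergence to critical points of nonconvex problems was established in [LP16; TP20]. A finer question is whether the limit is a local minimizer. Randomly initialized first-order methods avoid strict saddle points of smooth functions [Lee+19], and so does DR splitting when both terms are smooth [LY19]. Davis and Drusvyatskiy [DD22] carried this theory over to damped proximal methods for weakly convex functions. Building on their work, Atenas [Ate24] treated damped DR splitting; see also [Ate25].

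These results assume exact proximal steps. At the end of [Ate24], convergence to local minimizers with inexact subproblem solutions is left as an open problem. That problem is the subject of this paper.

For convex problems, inexact DR splitting is well understood, under summable errors [EB92] and under relative errors [EY18; AG17; Alv+19]. First-order guarantees are also available without convexity [Tra+21]. Our prototype is the method of Eckstein and Yao [EY18]. An inner solver produces approximations $x$ of $\operatorname{prox}_{\gamma f}(z^k)$, each of them is paired with $y=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))$, and the first pair with

$$\|x+\gamma\nabla f(x)-z^k\|\le\sigma_k\,\|y+\gamma\nabla f(x)-z^k\|\tag{3}$$

is used to update $z^k$ (cf. [AG17, (31)–(33)]).

The difficulty is that the number of inner iterations depends on the current point, which makes the iteration map discontinuous. The center-stable manifold theorem and its non-autonomous version [MB26] concern maps that are fixed in advance. Muşat and Boumal [MB25] met the same obstacle for backtracking line search, and modified the method so that its stepsize stabilizes. Davis, Díaz and Drusvyatskiy [DDD22] allow inexact proximal steps, but escape saddles by perturbing the iterates.

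We work with semialgebraic, level-bounded problems that have the strict saddle property, under the usual stepsize bound. The inner solver is a warm-started bi-Lipschitz contraction that is smooth near the saddles. This includes gradient descent on the first subproblem, as well as a scheme in which both subproblems are inexact. The initial state consists of $z^0$ and the initial guess of the solver. We prove three results.

1. *Avoidance.* Suppose that sufficiently small nonincreasing tolerances are multiplied by independent uniform factors in $[1/2,1]$. Then, from almost every initial state, the method converges almost surely to a local minimizer. A deterministic rule that only ever doubles the number of inner iterations has the same effect (Theorem 1). No damping is required, although the exact undamped method can fail under the same assumptions.

2. *Capture.* For any quadratic $f$ whose Hessian has at least three distinct eigenvalues, the smallest being simple, for any admissible parameters and for any sufficiently small constant tolerance, there is a $C^2$ function $g$ with the following property. The method with gradient descent and test (3) converges to a nondegenerate saddle from an open set. This persists under perturbations of the data. Summable tolerances can fail as well (Theorem 3).

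3. *The threshold.* Call the product of the moduli of the expanding eigenvalues of the exact DR map the *unstable determinant* of a saddle. Sufficiently small deterministic nonincreasing tolerances avoid the saddles whose unstable determinant is larger than $2$ (Theorem 2). The constant $2$ cannot be lowered (Theorem 3).

The three results have a common explanation. The stopping test observes the iterate and selects the error that is committed, so it acts as a feedback controller. We show that near a saddle it can pass on at most one bit per iteration about the unstable coordinates, that it can use the whole bit, and that a random threshold destroys almost all of it.

The comparison between information and unstable volume growth is borrowed from the data-rate theorems of control theory [TM04; Nai+04]. The one-dimensional map behind our counterexamples is Rényi's $\beta$-transformation [Rén57], whose tolerance of imprecise thresholds was exploited in [Dau+06]. The doubling rule is in the spirit of [MB25].

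Section 2 collects what we need about the exact method. Section 3 defines the inexact method and proves its convergence to critical points. The avoidance theorems are in Section 4, and the counterexamples in Section 5.

## 2. Background material

A set is *null* if it has Lebesgue measure zero. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the iteration counters or on the tolerances.

**2.1. Weak convexity and strict saddles.** A function $g$ is $\rho$-weakly convex if $g+\frac\rho2\|\cdot\|^2$ is convex. If it is also proper and lower semicontinuous (lsc) and $\gamma\rho<1$, then

$$\operatorname{prox}_{\gamma g}(w)=\operatorname*{arg\,min}_y\Big\{g(y)+\tfrac1{2\gamma}\|y-w\|^2\Big\}$$

is single-valued and Lipschitz. The optimal value $e_\gamma g(w)$ is a $C^1$ function with gradient $\gamma^{-1}(w-\operatorname{prox}_{\gamma g}(w))$.

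**Assumption 1.** *The function $f$ is $C^2$ with $L$-Lipschitz gradient, and $g$ is proper, lsc and $\rho$-weakly convex. Both are semialgebraic, and $\varphi$ is level-bounded. Moreover, $\lambda\in(0,2)$ and $0<\gamma<\min\{(2-\lambda)/(2L),\,1/\rho\}$.*

We use the definitions of [DD22; Ate24]. A point $\bar x$ is critical if $0\in\partial\varphi(\bar x)$. A $C^2$ manifold $\mathcal M\ni\bar x$ is *active* if, near $\bar x$, the restriction of $\varphi$ to $\mathcal M$ is $C^2$ and the subgradients of $\varphi$ at points outside $\mathcal M$ are bounded away from zero. A critical point is a *strict saddle* if it has an active manifold containing a $C^2$ curve through $\bar x$ along which $\varphi$ has negative second derivative at $\bar x$.

**Assumption 2** (Strict saddle property)**.** *Every critical point of $\varphi$ is a local minimizer or a strict saddle.*

**2.2. The exact method.** Since $\gamma L<1$, the maps $I\pm\gamma\nabla f$ are $C^1$ diffeomorphisms. Put

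$$x(z)=\operatorname{prox}_{\gamma f}(z)=(I+\gamma\nabla f)^{-1}(z),\qquad y(z)=\operatorname{prox}_{\gamma g}\big(x(z)-\gamma\nabla f(x(z))\big).$$

Then (2) reads $z^{k+1}=S(z^k)$, where $S=I-\lambda F$ and $F(z)=x(z)-y(z)$. The residual $F$ is Lipschitz, and $F(z)=0$ exactly when $x(z)$ is critical. With $x=x(z)$, the DR envelope is

$$\varphi^{\rm DR}_\gamma(z)=f(x)-\tfrac\gamma2\|\nabla f(x)\|^2+e_\gamma g\big(x-\gamma\nabla f(x)\big).$$

**Proposition 1** (Properties of the envelope)**.** *Under Assumption 1, $\varphi_\gamma^{\rm DR}$ is $C^1$, semialgebraic and level-bounded, and it equals $\varphi(x(z))$ when $F(z)=0$. Furthermore,*

$$c\|F(z)\|\le\|\nabla\varphi^{\rm DR}_\gamma(z)\|\le C\|F(z)\|,\qquad \varphi^{\rm DR}_\gamma(S(z))\le\varphi^{\rm DR}_\gamma(z)-c\|F(z)\|^2 .$$

*Proof.* Level-boundedness and the descent inequality are [TP20, Theorems 3.4(iii) and 4.1]. With $A=\nabla^2f(x(z))$, the chain rule gives $\nabla\varphi^{\rm DR}_\gamma(z)=\gamma^{-1}(I+\gamma A)^{-1}(I-\gamma A)F(z)$. The other claims follow from the definition. □

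Let $\mathcal Z$ be the set of zeros $z$ of $F$ for which $x(z)$ is not a local minimizer. We will repeatedly use the following fact: the product of a symmetric matrix and a positive definite matrix has real eigenvalues, with the same signs as those of the symmetric factor.

**Proposition 2** (The set of saddles)**.** *Under Assumptions 1 and 2, $\mathcal Z$ is compact and null. If $\bar z\in\mathcal Z$ and $\bar x=x(\bar z)$, then $\operatorname{prox}_{\gamma g}$ is $C^1$ near $\bar x-\gamma\nabla f(\bar x)$, the map $S$ is $C^1$ near $\bar z$, and $\nabla S(\bar z)$ has an eigenvalue larger than one.*

*Proof.* By [DD22, Theorem 4.1], for $\gamma\rho<1$ the map $x\mapsto\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))$ is $C^1$ near a strict saddle, and its Jacobian there has a real eigenvalue larger than one. This gives the smoothness claims.

Let $R$ be the Jacobian of $\operatorname{prox}_{\gamma g}=I-\gamma\nabla e_\gamma g$ at $\bar x-\gamma\nabla f(\bar x)$, which is symmetric, and let $A=\nabla^2f(\bar x)$. Then

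$$\nabla F(\bar z)=\big((I-\gamma A)^{-1}-R\big)N,\qquad N=(I-\gamma A)(I+\gamma A)^{-1}\succ0.\tag{4}$$

The matrix $((I-\gamma A)^{-1}-R)(I-\gamma A)=I-R(I-\gamma A)$ has a negative eigenvalue. Hence so does $\nabla F(\bar z)$, and $\nabla S(\bar z)$ has an eigenvalue larger than one. In particular $\nabla F(\bar z)\ne0$, so $\mathcal Z$ lies locally in a $C^1$ hypersurface and is null.

A semialgebraic $C^1$ function has finitely many critical values. By Proposition 1, the zero set of $F$ is therefore compact, and $\varphi(x(\cdot))$ is locally constant on it. Thus all critical points near a local minimizer are local minimizers, and $\mathcal Z$ is closed. □

If $\mu_1,\dots,\mu_d$ are the eigenvalues of $\nabla S(\bar z)$, the *unstable determinant* of $\bar z\in\mathcal Z$ is

$$D(\bar z)=\prod_{i=1}^d\max\{1,|\mu_i|\}>1 .$$

It is a continuous function on $\mathcal Z$.

## 3. Inexact Douglas-Rachford splitting

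**3.1. Inner solvers and stopping rules.** An inner solver updates a variable $\xi\in\mathbb R^{d'}$ by $\xi\mapsto\Phi(\xi,z)$. Approximations $X(\xi)$ and $Y(\xi)$ of the two proximal points are read off from $\xi$. A scalar function $\Psi(\xi,z)$ supplies the right-hand side of the stopping test.

**Assumption 3.** *The maps $\Phi,X,Y,\Psi$ are Lipschitz, and the following hold.*

1. *For some norm $|\cdot|$ on $\mathbb R^{d'}$ and constants $0<r_0\le r_1<1$,*
$$r_0|\xi-\xi'|\le|\Phi(\xi,z)-\Phi(\xi',z)|\le r_1|\xi-\xi'|\quad\text{for all }\xi,\xi',z.$$
2. *The fixed point $\xi^*(z)$ of $\Phi(\cdot,z)$ satisfies $X(\xi^*(z))=x(z)$, $Y(\xi^*(z))=y(z)$ and $\Psi(\xi^*(z),z)=\|F(z)\|$.*
3. *For $\bar z\in\mathcal Z$, the map $\Phi$ is $C^1$ near $(\xi^*(\bar z),\bar z)$, and $X,Y$ are $C^1$ near $\xi^*(\bar z)$.*

**Example 1** (Gradient solver)**.** Let $\xi=x$ and $0<\tau<1/(1+\gamma L)$, and set

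$$\Phi(x,z)=x-\tau\big(x+\gamma\nabla f(x)-z\big),\quad X(x)=x,\quad Y(x)=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x)).$$

Take $|\cdot|=\|\cdot\|/\tau$, and either $\Psi=\|Y(x)+\gamma\nabla f(x)-z\|$ or $\Psi=\|x-Y(x)\|$. Under Assumptions 1 and 2, Assumption 3 holds with $r_0=1-\tau(1+\gamma L)$ and $r_1=1-\tau(1-\gamma L)$. Its last item follows from Proposition 2.

**Example 2** (Both subproblems inexact)**.** Let $g=g_0+g_1$, where $g_0$ is proper, lsc and convex, and $g_1$ is $C^2$ with $L_1$-Lipschitz gradient and $\gamma L_1<1$. One can combine the gradient steps of Example 1 with averaged forward-backward steps for the second subproblem. The Appendix gives the formulas and verifies Assumption 3.

The *state* of the method is $\omega=(z,\xi)$. Let $\xi_n(\omega)$ be the result of applying $\Phi(\cdot,z)$ to $\xi$ exactly $n$ times, and let $\xi_\infty(\omega)=\xi^*(z)$. Define

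$$e_n(\omega)=|\xi_{n+1}(\omega)-\xi_n(\omega)|,\qquad T_n(\omega)=\Big(z+\lambda(Y-X)(\xi_n(\omega)),\ \xi_n(\omega)\Big).$$

Thus $T_\infty(\omega)=(S(z),\xi^*(z))$ is the exact step. An integer $n\ge1$ *passes the test* with tolerance $\sigma$ if

$$e_n(\omega)\le\sigma\,\Psi(\xi_n(\omega),z).\tag{5}$$

For the first choice of $\Psi$ in Example 1, this is (3).

A *run* is a sequence $\omega^{k+1}=T_{n_k}(\omega^k)$ in which the *budget* $n_k$ passes the test at $\omega^k=(z^k,\xi^k)$ with tolerance $\sigma_k>0$. Its outputs are $x^k=X(\xi^{k+1})$ and $y^k=Y(\xi^{k+1})$. We consider two rules.

- **Standard rule:** $n_k$ is the least integer that passes.
- **Doubling rule:** $n_k$ is the first of $n_{k-1},2n_{k-1},4n_{k-1},\dots$ that passes, with $n_{-1}=1$.

If $F(z^k)\neq0$, every large $n$ passes. If $F(z^k)=0$, the inner approximations converge to the critical point $x(z^k)$. In that case we say that the run *terminates*, and regard $z^k$ and $x(z^k)$ as its limits.

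**3.2. Convergence to critical points.** The first lemma is the reason why damping will not be needed.

**Lemma 1** (Iteration maps)**.** *Under Assumptions 1 and 3, the maps $\xi_n$ and $T_n$, $n\le\infty$, have a common Lipschitz constant. For finite $n$, the preimage of a null set under $T_n$ is null.*

*Proof.* The map $\xi_n$ is nonexpansive in $\xi$, and its Lipschitz constant in $z$ is at most $C(1+r_1+r_1^2+\cdots)$. This proves the first claim.

If $(z^+,\xi^+)=T_n(z,\xi)$, then $z=z^+-\lambda(Y-X)(\xi^+)$. For differences between two states we also have $r_0^n|\Delta\xi|\le|\Delta\xi^+|+C\|\Delta z\|$. So $T_n$ has a Lipschitz inverse on its range. □

Assumption 3 gives

$$r_0e_n\le e_{n+1}\le r_1e_n,\qquad |\xi_n-\xi^*(z)|\le\frac{e_n}{1-r_1},\qquad \big|\Psi(\xi_n,z)-\|F(z)\|\big|\le Ce_n.\tag{6}$$

Call a step $\omega^+=T_n(\omega)$ *$\sigma$-accurate* if $e_n(\omega)\le2\sigma\|F(z)\|$.

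**Lemma 2** (Effect of the test)**.** *Under Assumptions 1 and 3, the following hold for all sufficiently small $\sigma_*>0$ and all $\sigma\le\sigma_*$. A step that passes (5) is $\sigma$-accurate, and every $\sigma$-accurate step satisfies*

$$\|\omega^+-T_\infty(\omega)\|\le C\sigma\|F(z)\|,\quad \tfrac\lambda2\|F(z)\|\le\|z^+-z\|\le2\lambda\|F(z)\|,\quad\|F(z^+)\|\le C\|F(z)\|.\tag{7}$$

*In a nonterminating run with tolerances at most $\sigma_*$, we have $r_0^{n_k}\le C\sigma_*$ for all $k\ge1$.*

*Proof.* By (6), the test implies $e_n\le\sigma\|F(z)\|+C\sigma e_n$, which gives accuracy. The first estimate in (7) follows from (6). It implies the second, and the third holds because $F$ is Lipschitz.

Since $z=(I+\gamma\nabla f)(X(\xi^*(z)))$, we have $|\xi^*(z)-\xi^*(z')|\ge c\|z-z'\|$. Hence, for $k\geq1$ and small $\sigma_*$,

$$|\xi^k-\xi^*(z^k)|\ge c\|z^k-z^{k-1}\|-C\sigma_*\|F(z^{k-1})\|\ge c\|F(z^{k-1})\|\ge c\|F(z^k)\|.$$

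Now (6) yields $c\,r_0^{n_k}\|F(z^k)\|\le e_{n_k}(\omega^k)\le2\sigma_*\|F(z^k)\|$. □

In particular, small tolerances force large budgets.

**Proposition 3** (Global convergence)**.** *Under Assumptions 1 and 3, there is $\sigma_*>0$ such that every nonterminating run with tolerances at most $\sigma_*$ converges to a state $(\bar z,\xi^*(\bar z))$ with $F(\bar z)=0$. Both $x^k$ and $y^k$ converge to the critical point $x(\bar z)$.*

*Proof.* By (7) and Proposition 1, the gradient of the envelope has norm at most $C\|F(z^k)\|$ on the segment from $S(z^k)$ to $z^{k+1}$. Consequently,

$$\varphi^{\rm DR}_\gamma(z^{k+1})\le\varphi^{\rm DR}_\gamma(z^k)-(c-C\sigma_*)\|F(z^k)\|^2.$$

For small $\sigma_*$, the sequence $\{z^k\}$ is thus bounded, the envelope decreases by at least $c\|z^{k+1}-z^k\|^2$, and $\|\nabla\varphi^{\rm DR}_\gamma(z^{k+1})\|\le C\|z^{k+1}-z^k\|$. For a semialgebraic $C^1$ function, these three properties imply convergence to a critical point [ABS13, Theorem 2.9]. The convergence of $\xi^k$ follows from (7). □

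## 4. Saddle point avoidance of the inexact method

Assumptions 1–3 are in force throughout this section.

**4.1. Dynamics near a saddle.** Fix $\bar z\in\mathcal Z$ and put $\bar\omega=(\bar z,\xi^*(\bar z))$. By the implicit function theorem, $\xi^*$ is $C^1$ near $\bar z$. With $\Xi=\nabla\xi^*(\bar z)$, the Jacobian of $T_\infty$ at $\bar\omega$ is

$$J(\Delta z,\Delta\xi)=\big(\nabla S(\bar z)\Delta z,\ \Xi\,\Delta z\big).$$

Split the state space into $J$-invariant subspaces $E_+\oplus E_-$, where $E_+\neq\{0\}$ corresponds to the eigenvalues of modulus larger than one and $E_-$ to the others. The restriction $J_+$ of $J$ to $E_+$ satisfies $|\det J_+|=D(\bar z)$.

Choose numbers $1<b<a$ and $\delta_0>0$, and norms on $E_\pm$, such that $J$ expands $E_+$ by at least $a+\delta_0$ and has norm at most $b-\delta_0$ on $E_-$. In this section the state space carries the norm $\|\Delta\|=\max\{\|\Delta_+\|,\|\Delta_-\|\}$. Let $\mathcal C=\{\Delta:\|\Delta_-\|\le\|\Delta_+\|\}$. Whenever $\|\Delta'-J\Delta\|\le\delta_0\|\Delta\|$, we have $\|\Delta'_-\|\le b\|\Delta\|$, and therefore

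$$\Delta\in\mathcal C\ \Longrightarrow\ \Delta'\in\mathcal C\text{ and }\|\Delta'\|\ge a\|\Delta\|,\qquad\quad \Delta'\notin\mathcal C\ \Longrightarrow\ \|\Delta'\|\le b\|\Delta\|.\tag{8}$$

Constants may now depend on $\bar z$, but not on the number $\delta$ below.

**Lemma 3** (Uniform linearization)**.** *For every $\delta\in(0,\delta_0/2]$ there are an open ball $U$ around $\bar\omega$ and an integer $m$ such that $T_n-J$, for $m\le n\le\infty$, and $e_n$, for $m\le n<\infty$, are $\delta$-Lipschitz on $U$.*

*Proof.* Fix $\varepsilon>0$. By Lemma 1, if $U$ is small, all inner iterates stay in a convex neighborhood on which the derivatives of $\Phi,X,Y$ are within $\varepsilon$ of their values at the saddle.

Take two states in $U$ with difference $\Delta=(\Delta z,\Delta\xi)$. Let $\Delta\xi_n$ be the difference of their $n$-th inner iterates, and put $v_n=\Delta\xi_n-\Xi\Delta z$. At the saddle, $\Xi=(\partial_\xi\Phi)\Xi+\partial_z\Phi$, and $\partial_\xi\Phi$ has norm at most $r_1$. Hence $|v_{n+1}|\le r_1|v_n|+C\varepsilon\|\Delta\|$, and so

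$$|v_n|\le C(r_1^n+\varepsilon)\|\Delta\|.$$

Take $\varepsilon$ small and $m$ large. The claim for $T_n$ follows from $\nabla(X-Y)(\xi^*(\bar z))\,\Xi=\nabla F(\bar z)$, with $n=\infty$ obtained as a limit. The two values of $e_n$ differ by at most $|v_{n+1}-v_n|$. □

A *leaf* is the intersection of $U$ with a translate of $E_+$. We write $\operatorname{vol}$ for outer Lebesgue measure on such translates.

**Lemma 4** (Volume of one budget history)**.** *Fix $n_0,\dots,n_{j-1}\ge m$. The points of a leaf whose successive images under $T_{n_0},\dots,T_{n_{j-1}}$ all lie in $U$ form a set of volume at most*

$$C_U\Big((1+\delta)^{\dim E_+}/D(\bar z)\Big)^{j},$$

*where $C_U$ is the volume of the projection of $U$ onto $E_+$.*

*Proof.* Let $P_i$ be the projection onto $E_+$ of the $i$-th image of this set. By (8), the difference of any two of the orbits stays in $\mathcal C$ and grows. So the dynamics induce a bijection $\psi:P_{i+1}\to P_i$. Consecutive differences $\Delta,\Delta'$ satisfy

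$$\|J_+\Delta_+\|\le\|\Delta'_+\|+\delta\|\Delta\|\le(1+\delta)\|\Delta'_+\|.$$

Thus $J_+\circ\psi$ is $(1+\delta)$-Lipschitz, and $D(\bar z)\operatorname{vol}P_i\le(1+\delta)^{\dim E_+}\operatorname{vol}P_{i+1}$. □

**4.2. The information carried by the stopping test.** It remains to count budget histories. The budgets themselves may range over many values. We show, however, that the states which can still remain near the saddle are too close to each other, in the unstable directions, for the test to separate them into more than two groups.

Fix a nonincreasing sequence $\{\bar\sigma_k\}\subset(0,\sigma_*]$. Let $V_k$ be the set of states $\omega^k$ that admit *some* continuation $\omega^k,\omega^{k+1},\dots$ inside $U$ in which, for every $j\ge k$, $F(z^j)\ne0$ and the $j$-th step is $\bar\sigma_j$-accurate. The set $V_k$ does not depend on a stopping rule or on any random choice.

**Lemma 5** (Thinness of $V_k$)**.** *If $\sigma_*$ is sufficiently small, $\omega,\tilde\omega\in V_k$ and $\omega-\tilde\omega\in\mathcal C$, then $\|\omega-\tilde\omega\|\le C\bar\sigma_k\|F(z)\|$.*

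*Proof.* Consider a continuation of $\omega$, and put $\Delta_j=\omega^{j+1}-\omega^j$. By (7), $\|\Delta_j\|\ge c\|F(z^j)\|>0$. By (7) and Lemma 3,

$$\|\Delta_{j+1}-J\Delta_j\|\le(\delta+C\sigma_*)\|\Delta_j\|\le\delta_0\|\Delta_j\|.$$

If some $\Delta_j$ belonged to $\mathcal C$, the increments would be unbounded by (8), which is impossible in $U$. Hence $\|\Delta_{j+1}\|\le b\|\Delta_j\|$ for all $j$. Since $T_\infty$ depends only on $z$, (7) also gives $\|\Delta_{k+1}\|\le C\|F(z)\|$. Therefore

$$\|F(z^{k+j})\|\le Cb^j\|F(z)\|\qquad(j\ge0),$$

and the same holds for a continuation of $\tilde\omega$.

Now put $\Theta_j=\omega^{k+j}-\tilde\omega^{k+j}$ and $s=\|F(z)\|+\|F(\tilde z)\|>0$. As $\{\bar\sigma_j\}$ is nonincreasing,

$$\|\Theta_{j+1}-J\Theta_j\|\le\tfrac{\delta_0}2\|\Theta_j\|+C_1\bar\sigma_kb^js$$

for some constant $C_1$. Suppose that $C_1\bar\sigma_ks\le\frac{\delta_0}2\|\Theta_0\|$. Since $b<a$, induction with (8) gives $\Theta_j\in\mathcal C$ and $\|\Theta_j\|\ge a^j\|\Theta_0\|$ for all $j$, which is again impossible. So

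$$\|\Theta_0\|\le C\bar\sigma_ks\le C\bar\sigma_k\big(\|F(z)\|+\|\Theta_0\|\big).$$

For small $\sigma_*$, the last term can be absorbed in the left-hand side. □

The *local rule* selects the least $n\ge m$ that passes the test. By Lemma 2, if $\sigma_*$ is small enough, runs of the standard rule follow the local rule for all $k\geq 1$.

**Lemma 6** (At most one bit per iteration)**.** *Let $\varepsilon=\delta+\sigma_*$ be sufficiently small, and let $\mathcal A\subset V_k$ be a set whose pairwise differences lie in $\mathcal C$. For each $\theta\in[1/2,1]$, the local rule with tolerance $\theta\bar\sigma_k$ selects at most two budgets on $\mathcal A$. It selects at most one, unless $\theta$ belongs to a set of measure at most $C\varepsilon$.*

*Proof.* Fix $\omega\in\mathcal A$ and put $t_n=e_n(\omega)/(\bar\sigma_k\|F(z)\|)$, so that $t_{n+1}\le r_1t_n$. For $\tilde\omega\in\mathcal A$ and $n\ge m$, Lemmas 3 and 5 and (6) give

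$$\left|\frac{e_n(\tilde\omega)}{\bar\sigma_k\|F(z)\|}-t_n\right|\le C\delta,\qquad\left|\frac{\Psi(\xi_n(\tilde\omega),\tilde z)}{\|F(z)\|}-1\right|\le C\sigma_*(1+t_n).$$

Hence there is a constant $C_2$ such that, for small $\varepsilon$, the integer $n$ passes on all of $\mathcal A$ if $t_n\le\theta-C_2\varepsilon$, and fails on all of $\mathcal A$ if $t_n\ge\theta+C_2\varepsilon$.

Let $n$ be the least integer $\ge m$ with $t_n<\theta+C_2\varepsilon$. For small $\varepsilon$,

$$t_{n+1}\le r_1(\theta+C_2\varepsilon)\le\theta-C_2\varepsilon.$$

So only $n$ and $n+1$ can be selected, and both can occur only if $|t_n-\theta|<C_2\varepsilon$. This requires $t_n\in[1/4,2]$, and at most $1+\log8/\log(1/r_1)$ terms of the sequence lie in that interval. □

**4.3. Convergence to local minimizers.** We can now answer the question of [Ate24].

**Theorem 1** (Inexact DR splitting: convergence to local minimizers)**.** *Under Assumptions 1–3, there is $\sigma_*>0$ for which the following hold.*

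*(a) Let $\{\bar\sigma_k\}\subset(0,\sigma_*]$ be nonincreasing, for instance constant. Let $\sigma_k=\theta_k\bar\sigma_k$, where the $\theta_k$ are independent and uniform on $[1/2,1]$. For almost every initial state $(z^0,\xi^0)$, with probability one, the outputs $x^k,y^k$ of the standard rule converge to a local minimizer of $\varphi$.*

*(b) Let $\{\sigma_k\}\subset(0,\sigma_*]$ be arbitrary. For almost every initial state, the outputs of the doubling rule converge to a local minimizer of $\varphi$.*

*Proof.* *Step 1: reduction to a local claim.* By Proposition 3, we must exclude limits in $\mathcal Z$. For each $\bar z\in\mathcal Z$ we will find a neighborhood of $\bar\omega$, an integer $m$ and a tolerance bound with the following property: for every $k_0$, the states $\omega^{k_0}$ of nonterminating runs that stay in this neighborhood and use budgets $\ge m$ from time $k_0$ on form a null set. In case (a), this is to hold with probability one.

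This suffices. By compactness, finitely many of the neighborhoods cover $\{(z,\xi^*(z)):z\in\mathcal Z\}$. Take $\sigma_*$ below the corresponding bounds, and so small that Lemma 2 forces the budgets $n_k$, $k\geq1$, above the corresponding integers $m$. A run with limit in $\mathcal Z$ then reaches, after finitely many steps, one of countably many null sets. If it terminates, this set is $\mathcal Z\times\mathbb R^{d'}$. There are only countably many finite compositions of the maps $T_n$, $n<\infty$. By Lemma 1, the initial state therefore lies in a null set.

In case (a), the run is a Borel function of the initial state and of $\{\theta_k\}$. Fubini's theorem then allows us to exchange "almost every" and "with probability one".

*Step 2: random tolerances.* Fix $\bar z$, a small $\delta$, and $U,m$ as in Lemma 3. Call a state *trapped* if the run of the local rule started from it at time $k_0$ never terminates and stays in $U$. Such a run satisfies $\omega^k\in V_k$ for all $k\ge k_0$. Let $p(\omega)$ be the probability that $\omega$ is trapped.

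Let $\Gamma$ be a subset of a leaf. Consider the points of $\Gamma$ whose runs satisfy $\omega^{k_0+i}\in V_{k_0+i}$ for $0\le i\le j$, and group them according to their first $j$ budgets. We call the nonempty groups *cells of depth $j$*, and denote their number by $N_j$. Then $N_0\le1$, and a trapped point of $\Gamma$ belongs to a cell of every depth.

The points of a cell have been moved by the same maps inside $U$. By (8), their states at time $k_0+j$ have pairwise differences in $\mathcal C$, so Lemma 6 applies to them. Suppose that $\Gamma$ is finite. Only countably many states are then reachable, so all the events involved are measurable. The cells of depth $j$ depend only on $\theta_{k_0},\dots,\theta_{k_0+j-1}$. Conditionally on these variables, each cell contains at most two cells of depth $j+1$, and contains two with probability at most $C\varepsilon$. Hence

$$\mathbb E\,N_j\le(1+C\varepsilon)^j.$$

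Fix $\delta$ and $\sigma_*$ so small that $1+C\varepsilon<a$. Take a unit vector $u\in E_+$, and put

$$\ell_j=2a^{-j}\operatorname{diam}U,\qquad \Gamma=U\cap(\omega+\ell_j\mathbb Zu).$$

Two distinct points of $\Gamma$ cannot share a cell of depth $j$, since after $j$ steps their distance would exceed $\operatorname{diam}U$. Thus $\sum_{i\in\mathbb Z}p(\omega+i\ell_ju)\le(1+C\varepsilon)^j$ for every $\omega$. Integrating over shifts along $u$ gives

$$\int_{\mathbb R}p(\omega+tu)\,dt\le2\operatorname{diam}U\,\Big(\frac{1+C\varepsilon}{a}\Big)^j\longrightarrow0.$$

So $p=0$ almost everywhere. By Fubini's theorem, the trapped set is null with probability one.

*Step 3: the doubling rule.* Choose $\delta$ with $(1+\delta)^{\dim E_+}<D(\bar z)$, and let $U'$ be the ball concentric with $U$ of half the radius. Consider a run that stays in $U'$ with budgets $\ge m$ from time $k_0$ on.

In its next $j$ steps, replace every budget larger than $j^2$ by $j^2$. For $n\ge j^2$ we have $\|T_n-T_{j^2}\|\le Cr_1^{j^2}$ on $U$. By Lemma 1, during these steps the modified orbit stays within $C^jr_1^{j^2}$ of the original one. For large $j$, independent of the run, it therefore stays in $U$.

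The modified budgets form a nondecreasing word of length $j$ over an alphabet of at most $2\log_2j+2$ letters. There are at most $(j+1)^{2\log_2j+2}=e^{o(j)}$ such words. By Lemma 4, integrated over the leaves, each word accounts for a set of states of exponentially small measure. Letting $j\to\infty$ proves the local claim. □

Without randomization, the first assertion of Lemma 6 still excludes all sufficiently unstable saddles.

**Theorem 2** (Deterministic tolerances)**.** *Under Assumptions 1–3, for every $D_0>2$ there is $\sigma_*>0$ with the following property. For every nonincreasing sequence $\{\sigma_k\}\subset(0,\sigma_*]$, the initial states from which the standard rule converges to some $\bar z\in\mathcal Z$ with $D(\bar z)\ge D_0$ form a null set.*

*Proof.* The set $\{z\in\mathcal Z:D(z)\ge D_0\}$ is compact, so Step 1 above applies to it. Take $\bar\sigma_k=\sigma_k$ and $\theta_k=1$, and choose $\delta$ small enough for Lemma 6 and such that $2(1+\delta)^{\dim E_+}<D_0$. Form the cells of Step 2, with $\Gamma$ a whole leaf. Lemma 6 gives $N_j\le2^j$. By Lemma 4, the trapped points of the leaf have volume at most

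$$C_U\big(2(1+\delta)^{\dim E_+}/D_0\big)^j\longrightarrow0.$$

The trapped set is Borel, and hence null by Fubini's theorem. □

**Remark 1.** Theorem 1 allows $\lambda=1$, where its exact counterpart is false. In the spirit of [NLR18], take $f=0$, $\gamma<1$, and $g(x)=-\frac12x_1^2+(x_2-1)^2$ on the cone $|x_1|\le x_2$, with $g=+\infty$ elsewhere. The critical points are the minimizers $(\pm2,2)$ and the strict saddle $(0,1)$. The exact method sends the open set $\{z_2<-2\gamma-|z_1|\}$ to the origin in one step, and then converges along the axis to the saddle. By Lemma 1, an inexact step cannot collapse an open set of states in this way.

## 5. Convergence to strict saddle points

We now show that the random factors in Theorem 1(a) cannot be dropped, and that the constant in Theorem 2 is optimal. Throughout this section we use the standard rule and the gradient solver of Example 1, with either choice of $\Psi$. The letters $a$ and $c$ are reassigned below.

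**5.1. A family of problems.** Let $f$ be quadratic with Hessian $A$, where $\|A\|\le L$, and fix

$$\lambda\in(0,2),\qquad0<\gamma<\frac{2-\lambda}{2L},\qquad0<\tau<\frac1{1+\gamma L}.\tag{9}$$

Assume that the smallest eigenvalue of $A$ is simple, with unit eigenvector $q$. Then $Q=I-\tau(I+\gamma A)$ is positive definite, its largest eigenvalue $r\in(0,1)$ is simple, and $r^{-n}Q^n\to qq^\top$. Let $N$ be as in (4).

Given $\mu\in(1,2)$, we call $(u,v)$ a *feedback pair* if

$$\|v\|=1,\quad\langle u,Nv\rangle=0,\quad\alpha:=\langle q,v\rangle>0,\quad\langle q,u\rangle>0,\quad\kappa:=\langle u,v\rangle-\frac{\langle q,u\rangle}{\alpha\mu}>0.$$

Let $\Pi_u,\Pi_v$ be the projections onto $\mathbb Ru,\mathbb Rv$ that are orthogonal for the inner product $\langle\cdot,N\cdot\rangle$, and put $\Pi_0=I-\Pi_u-\Pi_v$. Define

$$\beta=(\mu-1)^2\alpha\frac{\langle u,Nq\rangle}{\langle u,Nu\rangle},\qquad h=1-\Big(1-\frac1\mu\Big)\langle q,\Pi_uq\rangle,\qquad H=\frac h{\kappa\beta}.$$

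Since $q$ is an eigenvector of $N$, we have $\beta>0$ and $\langle q,\Pi_uq\rangle\in[0,1]$. Hence $0<H\le1/(\kappa\beta)$.

For small $\delta>0$, we prescribe the Jacobians $M$ of $S$ and $K$ of $F$ at the saddle:

$$M=\mu\Pi_u+(1-\delta)\Pi_v+(1-2\delta)\Pi_0,\qquad K=(I-M)/\lambda.$$

The matrix $KN^{-1}$ is symmetric, and it is negative semidefinite when $\delta=0$. So $R=(I-\gamma A)^{-1}-KN^{-1}$ is positive definite for small $\delta$. Set $B=(R^{-1}-I)/\gamma$ and

$$g(x)=\tfrac12\langle Bx,x\rangle-\langle\nabla f(0)+l,x\rangle+\max\{0,\|x\|^2-1\}^3.\tag{10}$$

This function is $C^2$ and semialgebraic, and $f+g$ is level-bounded. Since $I+\gamma B\succ0$ and the last term is convex, $g$ is $\rho$-weakly convex with $\gamma\rho<1$. Moreover,

$$\gamma R(A+B)=I-R(I-\gamma A)=KN^{-1}(I-\gamma A).$$

Therefore $A+B$, like $K$, has one negative and $d-1$ positive eigenvalues.

By Sard's theorem, we can choose $l\in\mathbb R^d$ so that all critical points of $f+g$ are nondegenerate and $\bar x=(A+B)^{-1}l$ lies in the open unit ball. Assumptions 1 and 2 then hold, and $\bar x$ is a nondegenerate saddle. By (4), $F(z)=K(z-\bar z)$ near $\bar z=\bar x+\gamma\nabla f(\bar x)$, and $D(\bar z)=\mu$.

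**5.2. One iteration as a feedback law.** For a state $(z,x)$ near $(\bar z,\bar x)$, put

$$w=K(z-\bar z),\qquad p=x+\gamma\nabla f(x)-z,\qquad e=Mp-\lambda w.$$

The pair $(w,e)$ is a system of affine coordinates. After $i$ inner steps, the inner residual is $Q^ip$ and $X-Y=F(z+Q^ip)=w+KQ^ip$. So the test reads

$$\|Q^ip\|\le\sigma\|w+K'Q^ip\|,\tag{11}$$

where $K'=K-I$ or $K'=K$, according to the choice of $\Psi$. If the budget is $i$, then $w^+=w-\lambda K(w+KQ^ip)$ and $p^+=Q^ip+\lambda(w+KQ^ip)$. Using $M+\lambda K=I$, we obtain

$$p=M^{-1}(\lambda w+e),\qquad e^+=Q^ip,\qquad w^+=Mw-\lambda K^2e^+.\tag{12}$$

We look at states that approach the saddle along $v$, and write

$$w=s(v+\beta t\,u+t'),\qquad e=s(\lambda\alpha c\,q+e'),$$

with $s>0$, $t,c\in\mathbb R$, $t'\in\operatorname{range}\Pi_0$ and $e'\perp q$. Here $s$ measures the distance to the saddle, $t$ is the relative unstable coordinate, and $c$ records the error of the previous iteration.

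**Lemma 7** (Normal form)**.** *Fix $\mu$, a compact set of feedback pairs, and $\Lambda>0$. There is $C$ such that the following holds for every small $\delta$ and all $n\ge n(\delta)$, with $\eta=r^n$. For $j\in\{n-1,n\}$ and $|\vartheta|\le\Lambda\eta$ there is a tolerance $\hat\sigma_j(\vartheta)$, continuous in $(u,v,\vartheta)$, with*

$$\hat\sigma_j(\vartheta)=\Big(\frac{\lambda\alpha}{1-\delta}+o(1)\Big)r^j\quad\text{uniformly as }n\to\infty.$$

*With this tolerance, every state with $s$ small enough (independently of $n$) and*

$$|t|,|c|\le\Lambda\eta,\qquad\|t'\|,\|e'\|\le\sqrt\delta\,\eta\tag{13}$$

*has the following properties.*

1. *Its budget $i$ is $j$ or $j+1$. It is $j$ if $t>\vartheta+Hc+C\sqrt\delta\,\eta$, and $j+1$ if $t<\vartheta+Hc-C\sqrt\delta\,\eta$.*
2. *$|t^+-(\mu t-r^i)|+|c^+-r^i|\le C\sqrt\delta\,\eta$.*
3. *$0<s^+\le(1-\delta/2)s$, $\ \|t'^+\|\le(1-\delta)\|t'\|+C\delta^2\eta$, and $\|e'^+\|\le\delta\eta$.*

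*Proof.* The $O$-terms below are uniform in $\delta$ and $n$. The $o$-terms refer to $n\to\infty$ with $\delta$ fixed. Put $p_0=\lambda v/(1-\delta)$. By (12), $p/s=p_0+p_1$, where

$$p_1=\frac{\lambda\beta t}\mu u+\lambda\alpha cM^{-1}q+O(\sqrt\delta\,\eta)=O(\eta).$$

We have $r^{-j}Q^jp_0\to\lambda\alpha q/(1-\delta)$, $\ r^{-j}Q^jp_1=\langle q,p_1\rangle q+o(\eta)$, and $\langle q,M^{-1}q\rangle=h+O(\delta)$. Expanding the two norms in (11) to first order gives

$$\|Q^jp\|=s\|Q^jp_0\|\Big(1+\frac{\beta\langle q,u\rangle}{\alpha\mu}t+hc+O(\sqrt\delta\,\eta)\Big),$$

$$\|w+K'Q^jp\|=s\|v+K'Q^jp_0\|\Big(1+\beta\langle u,v\rangle t+O(\sqrt\delta\,\eta)\Big).$$

Their ratio is $\sigma_j^0\big(1-\kappa\beta(t-Hc)+O(\sqrt\delta\,\eta)\big)$, where $\sigma_j^0=\|Q^jp_0\|/\|v+K'Q^jp_0\|$. Define

$$\hat\sigma_j(\vartheta)=\sigma_j^0(1-\kappa\beta\vartheta).$$

Then $j$ passes or fails as described in item 1.

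For this tolerance $\sigma=O(\eta)$ and any $i$, the test (11) holds if $\|Q^ip\|\le\sigma s(1-C\eta)$, and fails if $\|Q^ip\|\ge\sigma s(1+C\eta)$. Also, $\|Q^jp\|=\sigma s(1+O(\eta))$ and $\|Q^{i+1}p\|\le r\|Q^ip\|$. So every $i<j$ fails and $j+1$ passes, which proves item 1. All inner residuals are $O(s)$, so for small $s$ the computation takes place where $F$ is affine.

Finally,

$$\frac{e^+}s=\frac{\lambda\alpha r^i}{1-\delta}q+o(\eta),\qquad\lambda K^2=\frac1\lambda\big((\mu-1)^2\Pi_u+\delta^2\Pi_v+4\delta^2\Pi_0\big).$$

By (12), the components of $w^+/s$ along $v$, along $u$ and in $\operatorname{range}\Pi_0$ are, respectively,

$$1-\delta+O(\delta^2\eta),\qquad\beta\Big(\mu t-\frac{r^i}{1-\delta}\Big)+o(\eta),\qquad(1-2\delta)t'+O(\delta^2\eta).$$

The first of these is $s^+/s$. Dividing by it gives items 2 and 3. □

Thus a large unstable coordinate makes the test accept one step earlier, and the larger error that results pushes this coordinate back.

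**5.3. Capture.** We say that a saddle $\bar x$ *captures* the method if $x^k\to\bar x$ from a nonempty open set of initial states.

**Theorem 3** (Capture by a nondegenerate saddle)**.** *Consider the standard rule with the gradient solver of Example 1. In each statement below, $g$ is $C^2$, Assumptions 1–3 hold, and $\bar x$ is a nondegenerate saddle of $f+g$.*

*Let $f$ be any quadratic whose Hessian has at least three distinct eigenvalues, the smallest being simple, and let $\lambda,\gamma,\tau$ satisfy (9).*

*(a) Fix $1<\mu<(1+\sqrt5)/2$. For every sufficiently small $\sigma>0$ there is $g$ with a saddle $\bar x$ of unstable determinant $\mu$ that captures the method with $\sigma_k\equiv\sigma$. There is also a single $g$ for which this happens along a sequence of constant tolerances tending to zero.*

*(b) There is $g$ with a saddle $\bar x$ that captures the method for certain deterministic tolerance sequences with $\sum_k\sigma_k$ arbitrarily small.*

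*Moreover:*

*(c) For every $\mu\in(1,2)$ there are a convex quadratic $f$ on $\mathbb R^3$, parameters satisfying (9), and $g$ with a saddle $\bar x$ of unstable determinant $\mu$ that captures the method along a sequence of constant tolerances tending to zero.*

*For each constant tolerance in (a) and (c), capture by a nearby saddle persists if $\sigma,\lambda,\gamma,\tau$ are slightly changed and $f,g$ are replaced by functions that satisfy Assumption 1 and are sufficiently $C^2$-close to them near $\bar x$.*

*Proof.* *Step 1: a trapping region.* Let $\mu\in(1,2)$. For $a>0$, put

$$\zeta_0=\frac{1+2a}\mu,\qquad b_0=1+3a,\qquad b_1=\mu b_0-1+a.$$

Fix $a$ so small that $b_1<b_0$. If $\mu<(1+\sqrt5)/2$, that is, if $\mu(\mu-1)<1$, we also arrange that $\mu b_1<b_0$. Suppose that the feedback pair satisfies

$$\mu b_1<b_0\qquad\text{or}\qquad\mu H<a.\tag{14}$$

Introduce variables $\zeta,\nu$ by

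$$t=\eta\Big(\frac r{\mu-1}+(1-r)\zeta\Big),\qquad c=\eta\big(r+(1-r)\nu\big),$$

and use the constant tolerance $\hat\sigma_n(\vartheta)$ with $\vartheta=\eta\big(\frac r{\mu-1}+(1-r)\zeta_0-Hr\big)$. Take $\Lambda$ large enough for the ranges below. Up to errors $O(\sqrt\delta)$ in the threshold and in the images, Lemma 7 says that

$$(\zeta,\nu)\mapsto\begin{cases}(\mu\zeta-1,\ 1)&\text{if }\zeta\geq\zeta_0+H\nu\quad(\text{budget }n),\\(\mu\zeta,\ 0)&\text{if }\zeta\leq\zeta_0+H\nu\quad(\text{budget }n+1).\end{cases}$$

Consider the rectangles $\mathcal R_i=\{a\le\zeta\le b_i,\ |\nu-i|\le\varepsilon_0\}$, $i=0,1$. First neglect $\varepsilon_0$ and the errors. On $\mathcal R_0\cup\mathcal R_1$ there are two cases.

- Budget $n$ requires $\zeta_0\le\zeta\le b_0$. Then $\mu\zeta-1\in[2a,\,b_1-a]$.
- Budget $n+1$ requires $a\le\zeta\le\max\{\zeta_0,\min\{b_1,\zeta_0+H\}\}$. By (14), $\mu\zeta$ then lies in a fixed compact subinterval of $(a,b_0)$.

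Both cases leave a positive margin. Choose $\varepsilon_0$ small, then $\delta$ small, and then $n$ large. The true iteration then maps $\mathcal R_0\cup\mathcal R_1$ into its interior. By item 3 of Lemma 7, the bounds on $t'$ and $e'$ in (13) are reproduced with strict inequality, and $s$ decreases geometrically.

Let $\Sigma$ be the compact set of values $(t,c,t',e')$ just described. It has nonempty interior. Every state with these coordinates in $\Sigma$ and with $s>0$ small converges to $(\bar z,\bar x)$, so $\bar x$ captures the method.

*Step 2: persistence.* Keep $\delta$ and $n$ fixed. A perturbed problem has a nondegenerate saddle near $\bar x$, and we center the same coordinates at the corresponding state. Only the maps $T_i$ with $i\le n+1$, and the vectors whose norms are compared in their tests, are involved. These finitely many maps are $C^1$ near the saddle, with Jacobians close to the unperturbed ones. After division by $s$, they differ from the linear model by an arbitrarily small amount, uniformly on $\Sigma$, once the perturbation and $s$ are small. The tests with $i\ne n$, the inclusions of Step 1 and the contraction of $s$ all have positive margins. Hence they persist.

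*Step 3: proof of (a).* Choose a unit vector $q'\perp q$ that is not an eigenvector of $A$. For $\alpha\in[r/4,1/2]$, let $v=\alpha q+\sqrt{1-\alpha^2}\,q'$. Since $N$ and $A$ have the same eigenvectors, $q,v,Nv$ are linearly independent. Let $u$ be the vector in their span with

$$\langle u,q\rangle=\alpha,\qquad\langle u,v\rangle=1,\qquad\langle u,Nv\rangle=0.$$

Then $\kappa=1-1/\mu>0$. We obtain a compact family of feedback pairs, all satisfying the first alternative in (14).

Step 1 applies uniformly to this family, with one value of $\delta$ and all large $n$. For fixed $\alpha$, the function $g$ in (10) does not depend on $n$, and the capturing tolerances tend to zero. For fixed large $n$, the tolerance is continuous in $\alpha$, and by Lemma 7 its range contains the interval $\frac{\lambda}{3(1-\delta)}[r^{n+1},r^n]$. These intervals cover all sufficiently small positive numbers.

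*Step 4: proof of (c).* For small $\varepsilon>0$, put

$$L=\frac{1-\varepsilon^2}{1+\varepsilon^2},\qquad A=\operatorname{diag}\big(0,\tfrac13,L\big),\qquad\gamma=1,\qquad\lambda=1-L,\qquad\tau=\tfrac12.$$

Then (9) holds, $q=(1,0,0)$ and $N=\operatorname{diag}(1,\frac12,\varepsilon^2)$. Take

$$v=(1,1,1)/\sqrt3,\qquad u=(\varepsilon,\,-2\varepsilon-2\varepsilon^2,\,1),$$

so that $\langle u,Nv\rangle=0$. As $\varepsilon\to0$, we have $\kappa\to1/\sqrt3$ and $\beta\sim(\mu-1)^2/(4\sqrt3\,\varepsilon)$. Thus $(u,v)$ is a feedback pair and $H\to0$. Fix $\varepsilon$ with $\mu H<a$, and apply Step 1 for all large $n$.

*Step 5: proof of (b).* Use one of the feedback pairs of Step 3. We choose, in this order, $\mu$ close to $1$, then $\Lambda$ large, $\delta$ small, and integers $P$ and $\bar n$ large. Define

$$\eta_k=r^{\,\bar n+\lfloor k/(4P)\rfloor},\qquad\bar t_k=\sum_{i\ge0}\mu^{-i-1}\eta_{k+i},\qquad\chi_k=\frac{t_k-\bar t_k}{\eta_k}.$$

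Then $0<\bar t_k\le\eta_k/(\mu-1)$ and $\bar t_{k+1}=\mu\bar t_k-\eta_k$. Put $d_1=1/r-1$ and $d_2=1-r\le d_1$. While $\eta_k=r^n$ is constant, the budgets $n-1$, $n$ and $n+1$ send $\chi$ to

$$\mu\chi-d_1,\qquad\mu\chi,\qquad\mu\chi+d_2,$$

respectively, up to $O(\sqrt\delta)$. Passing to the next level then multiplies $\chi$ by $1/r$.

We will maintain $|\chi|\le2d_1/r$ at the start of each cycle of four iterations, together with $|c|\le2\eta_k/r$ and (13). The tolerances of a cycle are as follows.

- In iterations one and three, use $\hat\sigma_n(\vartheta)$ with $\vartheta=\bar t_k-C_3\eta_k$. Here $C_3$ depends only on $r$ and $H$, and is so large that the budget is always $n$. Afterwards $c=\eta_k(1+O(\sqrt\delta))$.
- In iteration two, use $\hat\sigma_{n-1}(\bar t_k-H\eta_k)$. Up to an error $O(\sqrt\delta)$ in the threshold, the budget is $n-1$ if $\chi>0$ and $n$ if $\chi<0$.
- In iteration four, use $\hat\sigma_n(\bar t_k-H\eta_k)$. Up to the same error, the budget is $n$ if $\chi>0$ and $n+1$ if $\chi<0$.

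These tolerances do not depend on the run. If $\mu$ were $1$ and there were no errors, a cycle would subtract $d_1$ from a positive $\chi$, and then add $d_2$ if the current value is negative. The result would have modulus at most $\max\{|\chi|-d_2,\,d_1\}$, however ties are resolved. Hence, for $\mu$ close enough to $1$, depending only on $r$, and for small $\delta$, the true cycle satisfies

$$|\chi_{\rm new}|\le\max\{|\chi|-d_2,\ d_1\}+d_2/2.$$

After $P$ cycles, with $P$ large, we have $|\chi|\le2d_1$. By item 3 of Lemma 7, we also have

$$\|t'\|\le\big((1-\delta)^{4P}\sqrt\delta+C\delta\big)r^n\le\sqrt\delta\,r^{n+1},\qquad\|e'\|\le\delta r^n\le\sqrt\delta\,r^{n+1}.$$

The last budget was $n$ or $n+1$, so $|c|\le2r^n$. All the required bounds therefore hold at the next level.

These bounds are satisfied at $k=0$ on a nonempty open set of states, and $s$ decreases geometrically. So $\bar x$ captures the method. Finally, $\sum_k\sigma_k\le C\sum_k\eta_k\to0$ as $\bar n\to\infty$, while $g$ does not depend on $\bar n$. □

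**Remark 2.** The damping in [Ate24] amounts to decreasing $\lambda$. Since parts (a) and (b) allow every $\lambda\in(0,2)$, damping does not prevent capture. By part (b), neither does summability of the relative errors, the classical requirement of [Roc76].

## 6. Concluding remarks

For the problems and solvers considered here, the size of the errors does not decide whether inexact DR splitting avoids saddles. Arbitrarily small errors can hold the iterates near a saddle when the stopping test selects them. Randomizing the tolerance, or using the doubling rule, removes this feedback and gives convergence to local minimizers without damping.

Several questions remain. The bound $\sigma_*$ depends on the problem and is not explicit, and we give no lower bound on the size of the captured sets. The borderline value $D(\bar z)=2$ is not covered. The summable tolerances of Theorem 3(b) are not monotone, so deterministic sequences that decrease to zero may behave better. Finally, Assumption 3 excludes conjugate gradient and Newton solvers, which would need a different argument.

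## References

[ABS13] H. Attouch, J. Bolte, and B. F. Svaiter. "Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods". In: *Mathematical Programming* 137 (2013), pp. 91–129.

[AG17] M. M. Alves and M. Geremia. "Iteration complexity of an inexact Douglas-Rachford method and of a Douglas-Rachford-Tseng's F-B four-operator splitting method for solving monotone inclusions". arXiv:1711.11551 (2017).

[Alv+19] M. M. Alves, J. Eckstein, M. Geremia, and J. G. Melo. "Relative-error inertial-relaxed inexact versions of Douglas-Rachford and ADMM splitting algorithms". arXiv:1904.10502 (2019).

[Ate24] F. Atenas. "Weakly convex Douglas-Rachford splitting avoids strict saddle points". Preprint (January 2024).

[Ate25] F. Atenas. "Splitting methods for nonconvex optimisation: convergence and saddle point avoidance through shadow sequences". arXiv:2512.20433 (2025).

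[Dau+06] I. Daubechies, R. DeVore, C. S. Güntürk, and V. Vaishampayan. "A/D conversion with imperfect quantizers". In: *IEEE Transactions on Information Theory* 52.3 (2006), pp. 874–885.

[DD22] D. Davis and D. Drusvyatskiy. "Proximal methods avoid active strict saddles of weakly convex functions". In: *Foundations of Computational Mathematics* 22.2 (2022), pp. 561–606.

[DDD22] D. Davis, M. Díaz, and D. Drusvyatskiy. "Escaping strict saddle points of the Moreau envelope in nonsmooth optimization". In: *SIAM Journal on Optimization* 32.3 (2022), pp. 1958–1983.

[EB92] J. Eckstein and D. P. Bertsekas. "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators". In: *Mathematical Programming* 55 (1992), pp. 293–318.

[EY18] J. Eckstein and W. Yao. "Relative-error approximate versions of Douglas–Rachford splitting and special cases of the ADMM". In: *Mathematical Programming* 170 (2018), pp. 417–444.

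[Lee+19] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. "First-order methods almost always avoid strict saddle points". In: *Mathematical Programming* 176 (2019), pp. 311–337.

[LP16] G. Li and T. K. Pong. "Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems". In: *Mathematical Programming* 159 (2016), pp. 371–401.

[LY19] Y. Liu and W. Yin. "An envelope for Davis–Yin splitting and strict saddle-point avoidance". In: *Journal of Optimization Theory and Applications* 181 (2019), pp. 567–587.

[MB25] A.-A. Muşat and N. Boumal. "Gradient descent avoids strict saddles with a simple line-search method too". arXiv:2507.13804 (2025).

[MB26] A.-A. Muşat and N. Boumal. "A non-autonomous center-stable set theorem for saddle avoidance in optimization". arXiv:2603.02782 (2026).

[Nai+04] G. N. Nair, R. J. Evans, I. M. Y. Mareels, and W. Moran. "Topological feedback entropy and nonlinear stabilization". In: *IEEE Transactions on Automatic Control* 49.9 (2004), pp. 1585–1597.

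[NLR18] M. Nouiehed, J. D. Lee, and M. Razaviyayn. "Convergence to second-order stationarity for constrained non-convex optimization". arXiv:1810.02024 (2018).

[Rén57] A. Rényi. "Representations for real numbers and their ergodic properties". In: *Acta Mathematica Academiae Scientiarum Hungaricae* 8 (1957), pp. 477–493.

[Roc76] R. T. Rockafellar. "Monotone operators and the proximal point algorithm". In: *SIAM Journal on Control and Optimization* 14.5 (1976), pp. 877–898.

[TM04] S. Tatikonda and S. Mitter. "Control under communication constraints". In: *IEEE Transactions on Automatic Control* 49.7 (2004), pp. 1056–1068.

[TP20] A. Themelis and P. Patrinos. "Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results". In: *SIAM Journal on Optimization* 30.1 (2020), pp. 149–181.

[Tra+21] Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen. "FedDR – Randomized Douglas-Rachford splitting algorithms for nonconvex federated composite optimization". arXiv:2103.03452 (2021).

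## Appendix

**Verification of Example 2.** Suppose that Assumptions 1 and 2 hold, and let $0<\tau<1/(1+\gamma\max\{L,L_1\})$. Take $\xi=(x,y)$, $X(\xi)=x$, $Y(\xi)=y$ and $\Psi=\|x-y\|$. Define $\Phi(\xi,z)=(x^+,y^+)$ by

$$x^+=x-\tau\big(x+\gamma\nabla f(x)-z\big),$$

$$y^+=\tfrac12y+\tfrac12\operatorname{prox}_{\tau\gamma g_0}\Big(y-\tau\big(y+\gamma\nabla g_1(y)-x+\gamma\nabla f(x)\big)\Big).$$

As a function of $y$, the proximal term is a contraction with constant $r'=1-\tau(1-\gamma L_1)$. So $y\mapsto y^+$ has lower and upper Lipschitz constants $(1-r')/2$ and $(1+r')/2$. Also, $y^+$ is Lipschitz in $x$, and $x^+$ does not depend on $y$. Item 1 of Assumption 3 follows for the norm $|(x,y)|=\|x\|+\varepsilon\|y\|$ with $\varepsilon$ small.

The fixed point equations are the optimality conditions of the two subproblems, which gives item 2.

For item 3, let $P=\operatorname{prox}_{\gamma g}$, $P_0=\operatorname{prox}_{\tau\gamma g_0}$, and

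$$\Theta(w)=P(w)+\tau\big(w-P(w)-\gamma\nabla g_1(P(w))\big).$$

The optimality conditions show that $P_0\circ\Theta=P$, and that $\Theta$ has the Lipschitz inverse

$$v\mapsto P_0(v)+\gamma\nabla g_1(P_0(v))+\big(v-P_0(v)\big)/\tau.$$

Let $\bar z\in\mathcal Z$, $\bar x=x(\bar z)$ and $\bar w=\bar x-\gamma\nabla f(\bar x)$. By Proposition 2, $\Theta$ is $C^1$ near $\bar w$. Having a Lipschitz inverse, it is a local $C^1$ diffeomorphism there. Hence $P_0=P\circ\Theta^{-1}$ is $C^1$ near $\Theta(\bar w)$, which is the point at which $\Phi$ evaluates $P_0$ at the saddle. □
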